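# A Critical Hölder Exponent for Stochastic Interpolants in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for stochastic interpolants in Hilbert spaces require noise that is at least as rough as the data. We determine how far they extend to smoother noise. Suppose the target has a bounded, $\alpha$-Hölder log-density with respect to a Gaussian prior, and the noise eigenvalues decay like the $r$-th power of the prior eigenvalues, with $r>1$. The sample is a function of the random seed for all such targets if and only if

$$\alpha>\alpha_*=\frac{\sqrt r-1}{\sqrt r+1}.$$

Above this threshold, changing the log-density by $\eta$ moves the sample, at fixed seed, by order $\eta^{\chi}$ in the worst case. We compute $\chi$ exactly. Both results hold for the conditional bridge at every diffusion strength and for the flow matching ODE.

## 1. Introduction

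Yu et al. (2026) formulate stochastic interpolants (Albergo et al., 2023) in a Hilbert space and generate samples with a conditional bridge SDE (CB-SDE). Their sufficient conditions for a strong solution place the target in the Cameron–Martin space of the noise, with either bounded support or a strongly log-concave density. Their uniqueness theorem also needs independent coordinates, and they assume uniqueness for the Fokker–Planck equation. They bound the sampling error by driving the exact and learned equations with the same noise. They leave open how far these hypotheses can be weakened.

The question matters most when the noise is smoother than the data. Their experiments, for example, use squared-exponential noise on fields of finite smoothness. In this regime the Lipschitz constant of the drift blows up at the initial time even for Gaussian targets (Chen and Vanden-Eijnden, 2025). Gaussian examples can still be solved mode by mode, so they do not show where well-posedness ends.

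We locate that boundary for targets with a density relative to a Gaussian prior, the standard setting of Bayesian inverse problems (Stuart, 2010).

**Contributions.** (i) We prove weak well-posedness for bounded Hölder log-densities, without Cameron–Martin support, convexity, factorisation or a Fokker–Planck assumption. (ii) We prove strong well-posedness for $\alpha>\alpha_*$ and construct counterexamples for every $\alpha\le\alpha_*$, including the endpoint. (iii) We determine the optimal exponent in the same-seed error bound. It equals $1$ for $\alpha\ge1-1/r$ and vanishes faster than any power of $\alpha-\alpha_*$ at the threshold.

## 2. Preliminaries

### 2.1 Interpolants and samplers

Let $H$ be a separable Hilbert space with norm $|\cdot|$. Let $x_1\sim\mu$ and $z\sim N(0,C)$ be independent, and put $x_t=tx_1+\gamma(t)z$. The generative equation is

$$dX_t=f(t,X_t)\,dt+\sqrt{2\varepsilon}\,dW_t,\qquad f(t,x)=\mathbb E\big[x_1+(\dot\gamma-\varepsilon/\gamma)z\mid x_t=x\big],\tag{1}$$

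where $W$ is a $C$-Wiener process. We treat two cases together.

**The bridge.** Here $\gamma(t)=\sqrt{bt(1-t)}$, $\varepsilon>0$ and $X_0=0$. The *seed* is $W$. This is the CB-SDE with the schedule used by Yu et al., after conditioning on $x_0$ and subtracting $(1-t)x_0$. Their SDE experiments take $\varepsilon=b/2$.

**The flow.** Here $\gamma(t)=1-t$ and $\varepsilon=0$. The *seed* is $X_0\sim N(0,C)$.

For the targets below, $f$ has a unique continuous version on $(0,1)\times H$, and we always use it.

**Definition 1.** A *solution* is a continuous adapted process on $[0,1]$ that has the prescribed initial value and satisfies (1) on $(0,1)$. It may use randomness beyond the seed. A *sampler* is a solution for which $X_t$ has the law of $x_t$ for every $t$. A solution is *strong* if it is adapted to the completed filtration of the seed.

### 2.2 Gaussian priors and Hölder potentials

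We write $\lesssim$ and $\asymp$ for comparisons up to constant factors.

**Hypothesis 2.** The operators $Q$ and $C$ are trace class and diagonal in one orthonormal basis $(e_n)$, with positive eigenvalues $q_n$ and $\lambda_n$. The sequence $q_n$ is nonincreasing, $q_{n+1}\asymp q_n$, and $\lambda_n\asymp q_n^{\,r}$ for some $r>1$.

This hypothesis is in force except in Proposition 6. For $0<\alpha\le1$ we consider the targets

$$\mu^\Phi(dx)\propto e^{-\Phi(x)}N(0,Q)(dx),\qquad \|\Phi\|_\alpha:=\sup|\Phi|+\sup_{x\ne x'}\frac{|\Phi(x)-\Phi(x')|}{|x-x'|^\alpha}<\infty .$$

They give mass zero to the Cameron–Martin space of $C$. Throughout,

$$\kappa_n=\frac{q_n}{\lambda_n},\qquad p=\frac1{r-1},\qquad \Lambda=\alpha(1+p).$$

Thus $q_n\asymp\kappa_n^{-p}$, and $\alpha>\alpha_*$ is equivalent to $(1-\alpha)^2<4\alpha p$.

### 2.3 Challenges with smooth noise

Informally, mode $n$ of the sample is decided when the signal-to-noise ratio $t^2/\gamma^2$ reaches $1/\kappa_n$. Since $\kappa_n\to\infty$, fine modes are decided first, and there is no first mode. When mode $n$ is decided, a finer mode $n'$ is already known to relative precision $(\kappa_n/\kappa_{n'})^{1/2}$. The potential can read these digits and use them to shift mode $n$. Hölder continuity limits the gain at each such step, and the problem is to find how many steps can be chained.

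## 3. The Critical Exponent

### 3.1 Weak solutions

**Theorem 3.** *Let $\|\Phi\|_\alpha<\infty$ for some $\alpha\in(0,1]$. The flow and every bridge have a sampler. For a bridge, all samplers give the same law to $(X,W)$. If $\varepsilon\ge b/2$, every solution of the bridge is a sampler.*

*Proof.* See Appendix B. ∎

### 3.2 Existence and nonexistence of strong solutions

**Theorem 4.** *The following hold for the flow and for every bridge.*

*(i) If $\alpha>\alpha_*$ and $\|\Phi\|_\alpha<\infty$, then every sampler is strong, and two samplers with the same seed coincide.*

*(ii) If $\alpha\le\alpha_*$, there is a potential $\Phi$, with $\|\Phi\|_\alpha$ arbitrarily small, such that for every sampler $X_1$ is not a function of the seed. More precisely, some function of $X_1$ and the seed is a fair random sign independent of the seed. One $\Phi$ works for the flow and for all bridges.*

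*In particular, for $\varepsilon\ge b/2$ the CB-SDE has a unique strong solution in case (i). In case (ii) it has a weak solution, unique in law, and no strong solution on any interval $[0,\bar t]$ with $\bar t>0$.*

*Proof.* See Appendix C for (i) and Appendix E.1 for (ii). ∎

A learned model with Lipschitz drift returns a function $\widetilde X_1$ of the seed. For the target in (ii), every such model satisfies

$$\mathbb E|\widetilde X_1-X_1|^2\ \ge\ \mathbb E\big|X_1-\mathbb E[X_1\mid\text{seed}]\big|^2>0 .$$

A bound on the terminal error proved by common-noise coupling therefore cannot tend to zero for this target.

## 4. Sharp Error Bounds

Define the worst same-seed error

$$\mathcal E(\eta)=\sup\ \mathbb E|X_1-X_1'| .$$

The supremum runs over samplers $X,X'$ with a common seed, for potentials with $\|\Phi\|_\alpha,\|\Phi'\|_\alpha\le1$ and $\sup|\Phi-\Phi'|\le\eta$. Consider the recurrence

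$$d_0=1,\qquad d_1=1/\Lambda,\qquad \Lambda d_{j+1}=(1+\alpha)d_j-d_{j-1}.\tag{2}$$

**Theorem 5.** *Let $\alpha>\alpha_*$. There is a first index $m\ge0$ with $d_{m+1}\le d_m$. Put $\chi=1/d_m$. For the flow and for every bridge,*

$$\mathcal E(\eta)\asymp\eta^{\chi}\qquad(\eta\downarrow0),$$

*except that when $d_{m+1}=d_m$ the upper bound carries a factor $\log(1/\eta)$. If $\alpha\le\alpha_*$, then $\mathcal E(0)>0$.*

*Proof.* See Appendix C for the upper bound and Appendix E.2 for the lower bounds. ∎

**Remark 5.1.** We have $\chi=1$ exactly when $\alpha\ge1-1/r$. As $\alpha\downarrow\alpha_*$, $\log(1/\chi)\asymp(\alpha-\alpha_*)^{-1/2}$; see Appendix C.

**Remark 5.2.** For the flow, and for bridges with $\varepsilon\ge b/2$, the upper bound also covers learned models. It suffices that the learned version of $\mathbb E[x_1\mid x_t]$ errs by at most $\eta$ in the norm $|R_s^{-1/2}\cdot|$, where $R_s$ is the conditional covariance under the prior. Proposition 9 requires no Lipschitz constant for the model.

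**Remark 5.3.** The laws $\mu^\Phi$ and $\mu^{\Phi'}$ are within $O(\eta)$ in total variation. Theorem 5 measures the cost of fixing the seed. It is not a lower bound on the distance between laws.

## 5. Related Work

**Generative models in function space.** The closest works are Yu et al. (2026) and Chen and Vanden-Eijnden (2025), whose well-posedness conditions make the noise at least as rough as the data. Pidstrigach et al. (2024) prove uniqueness for reverse diffusions under bounded Cameron–Martin support, or under a Gaussian-relative log-density with Lipschitz gradient. We know of no earlier Hölder threshold for these equations.

**Regularity and stability of flow maps.** With isotropic noise, Fathi et al. (2024) treat Lipschitz perturbations of the log-density, and Stéphanovitch (2026) treats Hölder perturbations. Lemma 7 is a Gaussian smoothing estimate of this familiar kind. Chewi, Pooladian and Zhang (2025) and Chewi, Eichinger and Pooladian (2026) prove stability of the Kim–Milman map in the target when one target is regular. Theorem 5 shows that smoother noise produces a continuum of sharp exponents.

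**Pathwise nonuniqueness.** The sign recursion in Appendix D is Tsirelson's (1975) idea, in the discrete form studied by Yor (1992). Hess-Childs and Rowan (2026) construct additive SDEs with weak uniqueness and no strong solution. For dissipative equations in Hilbert space, Anzeletti et al. (2026) prove uniqueness with Hölder drift. Lu et al. (2026) find a sharp Hölder threshold for such equations, with a counterexample that passes signs between widely separated modes and breaks uniqueness in law. Those counterexamples choose the drift freely, whereas ours must be the conditional expectation (1). Improving an exponent by iteration is also a known route to uniqueness (Mytnik and Perkins, 2011).

## 6. Examples

Let $H=L^2(\mathbb T^d)$ and $Q=(1-\Delta)^{-\nu}$ with $\nu>d/2$.

**Matérn noise.** The choice $C=(1-\Delta)^{-r\nu}$ satisfies Hypothesis 2. For $r=4$ we have $\alpha_*=1/3$, and Theorem 5 gives:

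| $\alpha$ | $>3/4$ | $2/3$ | $1/2$ | $\le1/3$ |
|---|---|---|---|---|
| order of $\mathcal E(\eta)$ | $\eta$ | $\eta^{8/9}$ | $\eta^{32/63}$ | $1$ |

**Squared-exponential noise.** The periodic form of the kernel used by Yu et al. is, up to a constant, $C=e^{\ell\Delta}$ with $\ell>0$.

**Proposition 6.** *For this noise, samplers exist for every bounded Hölder potential, and the conclusion of Theorem 4(ii) holds for every $\alpha<1$.*

*Proof.* See Appendix E.3. ∎

## 7. Conclusion

Strong well-posedness extends to noise smoother than the data exactly when the log-density has Hölder exponent above $\alpha_*$. Recurrence (2) gives the best same-seed error exponent in that range. Tuning the diffusion strength changes neither quantity. We have not treated noncommuting covariances or unbounded potentials, and we do not know whether the logarithm in the exceptional case of Theorem 5 is needed.

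# Appendix

**Outline of Appendix.**

- Appendix A rewrites (1) in normalised coordinates.
- Appendix B constructs samplers.
- Appendix C proves uniqueness and the upper error bound.
- Appendix D analyses a cascade of modes.
- Appendix E uses the cascade to prove all lower bounds.

Implicit constants may depend on $Q,C,\alpha,b,\varepsilon$ and a bound for $\|\Phi\|_\alpha$. We identify $H$ with $\ell^2$ through $(e_n)$.

## A. Normalised Coordinates

Use $s=t^2/\gamma(t)^2\in[0,\infty]$ as time, and set

$$\tau_n(s)=\frac{s\kappa_n}{1+s\kappa_n},\qquad \sigma_n=\sqrt{1-\tau_n},\qquad R_s=\operatorname{diag}(q_n\sigma_n^2).$$

Then $d\tau_n=\tau_n\sigma_n^2\,ds/s$. Put $\omega=\frac12+\varepsilon/b$ for a bridge and $\omega=\frac12$ for the flow.

Under the prior, the law of $x_1$ given $x_t=x$ is $N(M,R_s)$, where $M_n=\tau_n\langle x,e_n\rangle/t$. Let $g$ be a sequence of independent standard normals, and define

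$$h_s(M)=\mathbb E\,e^{-\Phi(M+R_s^{1/2}g)},\qquad J_s(M)=h_s(M)^{-1}\,\mathbb E\big[g\,e^{-\Phi(M+R_s^{1/2}g)}\big].$$

By Bayes' formula, the law of $x_t$ under $\mu^\Phi$ has density $h_s(M)/h_0(0)$ relative to its law under the prior. Also $\mathbb E[x_1\mid x_t=x]=M+R_s^{1/2}J_s(M)$. In both cases $\dot\gamma/\gamma-\varepsilon/\gamma^2=1/t-\omega\dot s/s$, so

$$f(t,x)=\frac xt+\omega\frac{\dot s}{s}\Big(tM+tR_s^{1/2}J_s(M)-x\Big).\tag{3}$$

This version is continuous, and it is the only such version because $x_t$ has full support. Under the prior,

$$\mathbb E|h_s(M)-h_0(0)|\lesssim\mathbb E|M|^\alpha+\mathbb E|(Q^{1/2}-R_s^{1/2})g|^\alpha\to0\qquad(s\to0).\tag{4}$$

**Lemma 7.** *Uniformly in $s\in(0,\infty)$ and $M\in H$:*

*(a) $|J_s(M)|\lesssim1$, and changing $\Phi$ by at most $\eta$ changes $J_s(M)$ by $O(\eta)$;*

*(b) $|\langle a,J_s(M)\rangle|\lesssim|R_s^{1/2}a|^\alpha$ for every unit vector $a$;*

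*(c) $|J_s(M+v)-J_s(M)|\lesssim|v|^\alpha\min\{1,|R_s^{-1/2}v|\}^{1-\alpha}$.*

*Proof.* Write $J=\mathbb E[g\rho]$, where $\rho$ is the normalised exponential weight. Bessel's inequality, $|\mathbb E[gY]|\le\|Y\|_{L^2}$, gives (a) and the bound $|v|^\alpha$ in (c).

Let $g_a=\langle a,g\rangle$. Let $\bar\rho$ be the average of $\rho$ over $g_a$, with the orthogonal component of $g$ held fixed. Then $\|\rho-\bar\rho\|_{L^2}\lesssim|R_s^{1/2}a|^\alpha$ and $\mathbb E[g_a\bar\rho]=0$, which gives (b).

By the Cameron–Martin formula, the derivative of $\langle a',J_s\rangle$ in the direction $R_s^{1/2}a$, for a unit vector $a'$, is

$$\mathbb E[(g_ag_{a'}-\langle a,a'\rangle)\rho]-\langle a,J\rangle\langle a',J\rangle .$$

The expectation vanishes if $\rho$ is replaced by $\bar\rho$. The derivative is therefore $O(|R_s^{1/2}a|^\alpha)$. Integrating along $v=yR_s^{1/2}a$, with $y=|R_s^{-1/2}v|$, gives the bound $|v|^\alpha y^{1-\alpha}$. ∎

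For a solution $X$, put $M_n(s)=\tau_nX_{t,n}/t$ and $w_n=M_n/\sqrt{q_n}$. Thus $M(\infty)=X_1$. By (3) and the product rule,

$$d(\tau_n^{\omega-1}w_n)=\frac{J_{s,n}(M)}{\sigma_n}\,d(\tau_n^\omega)+\tau_n^{\omega-1}dN_n,\qquad dN_n=\frac{\sqrt{2\varepsilon}\,\tau_n}{t\sqrt{q_n}}\,dW_n .\tag{5}$$

The $N_n$ are independent Gaussian martingales with variance $(2\omega-1)\tau_n$. Define

$$G_n(s)=\tau_n(s)^{1-\omega}\int_0^s\tau_n^{\omega-1}dN_n\quad\text{(bridge)},\qquad G_n(s)=\sqrt{\tau_n(s)/\lambda_n}\;X_{0,n}\quad\text{(flow)}.$$

Each $G_n$ depends only on coordinate $n$ of the seed, and $G_n(s)\sim N(0,\tau_n)$. The variables $Z_n=G_n(\infty)$ are independent standard normals, with $\mathbb E[G_n(s)Z_n]=\tau_n^\omega$. Consider the equation

$$w_n(s)=G_n(s)+\tau_n(s)^{1-\omega}\int_0^s\frac{J_{s',n}(M(s'))}{\sigma_n(s')}\,d\big(\tau_n(s')^\omega\big).\tag{6}$$

By Lemma 7(a), its last term is $O(\tau_n(s))$, uniformly in $n$. For each $n$, that term also has a deterministic modulus of continuity on $[0,\infty]$.

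**Lemma 8.** *Every sampler satisfies (6). So does every solution of the flow, or of a bridge with $\varepsilon\ge b/2$. Conversely, an adapted solution of (6) defines a solution of (1).*

*Proof.* We identify the boundary term at $s=0$ in (5).

- For the flow, $\tau_n^{-1/2}w_n\to X_{0,n}/\sqrt{\lambda_n}$.
- For a bridge sampler, $\mathbb Ew_n^2\lesssim\tau_n$ and $\omega>\frac12$, so $\tau_n^{\omega-1}w_n\to0$ in $L^2$.
- If $\varepsilon\ge b/2$, then $\omega\ge1$, and $w_n\to0$ because $\tau_n/t$ is bounded.

For the converse, set $X_{t,n}=t\sqrt{q_n}\,w_n/\tau_n$. Only continuity in $H$ needs checking. The last term of (6) contributes $O(t\sqrt{q_n})$. For the flow, the square of the Gaussian contribution is $(t^2q_n+\gamma^2\lambda_n)Z_n^2\lesssim q_nZ_n^2$. For a bridge, it is $\lesssim q_nt^{1/2}\sup_s\tau_n^{-1/2}G_n^2$. This supremum has finite mean, independent of $n$, by Doob's inequality on dyadic intervals of $\tau_n$. Since $\sum q_n<\infty$, continuity follows. ∎

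## B. Proof of Theorem 3

**Step 1: Approximation.** Let $\Phi_k$ be $\Phi$ composed with the projection onto the first $k$ coordinates. Let $w^k=G$ on $[0,1/k]$, and afterwards let $w^k$ solve (5) for $\Phi_k$. Only $k$ coordinates interact. By Lemma 7(c), their drift is globally Lipschitz, locally uniformly in time. Hence $w^k$ is an adapted function of the seed.

We use two finite-dimensional facts. The laws of an interpolant solve the Fokker–Planck equation of (1), which is a continuity equation when $\varepsilon=0$ (Albergo et al., 2023). For Lipschitz coefficients, that equation has exactly one probability solution from each initial law (Bogachev et al., 2015, Chapter 9).

The dynamics therefore transport the correct laws for $\Phi_k$. For $s\ge1/k$, the total variation error of $w^k(s)$ is at most its error at time $1/k$. This tends to zero by (4), which is uniform in $k$.

**Step 2: Passage to the limit.** The bounds following (6) place all paths $w^k-G$ in one compact set for coordinatewise uniform convergence. Take a limit in law of $(\text{seed},G,w^k-G)$.

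The coordinates of $w^k-G$ are uniformly bounded and $\sum q_n<\infty$, so $M^k$ converges in $H$. By bounded convergence, the limit satisfies (6). Future increments of $W$ remain independent of the joint past. By Step 1 and Lemma 8, the limit is a sampler. These two steps use only that $Q,C$ are diagonal and trace class with $\inf\kappa_n>0$.

**Step 3: Uniqueness in law.** For $K\in\{1,2,4,\dots\}$, let $P_K$ project onto the modes with $K\le\kappa_n/\min_i\kappa_i<2K$. On these modes $q_n\asymp K^{-p}$. Lemma 7(b) gives $|P_KJ_s|^2\lesssim K^{-\alpha p}(1+sK)^{-\alpha}$. Hence, along every path,

$$\sum_n\int_0^\infty\frac{J_{s,n}^2}{\sigma_n^2}\,d\tau_n\lesssim\sum_KK^{-\alpha p}\int_0^\infty\frac{\min(sK,1)}{(1+sK)^\alpha}\frac{ds}s<\infty .$$

For a bridge, Girsanov's theorem therefore applies to $\widetilde N_n=N_n+\omega\int(J_{s,n}/\sigma_n)\,d\tau_n$. Under an equivalent measure, $\widetilde N$ has the original law of $N$. By (6), $w$, $W$ and the density of the change of measure are fixed functionals of $\widetilde N$.

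All adapted solutions of (6) thus have the same joint law with $W$. The same argument applies on any initial time interval. Lemma 8 finishes the proof. ∎

## C. Proof of Theorem 4(i) and the Upper Bound in Theorem 5

Assume $\alpha>\alpha_*$. Put

$$F(y)=\frac{\alpha(p+y)}{1-y}=\frac{\Lambda}{1-y}-\alpha .$$

For $0\le y<1$,

$$F(y)-y=\frac{y^2-(1-\alpha)y+\alpha p}{1-y}\ \ge\ \alpha p-\frac{(1-\alpha)^2}4>0.\tag{7}$$

The orbit $y_0=0$, $y_{j+1}=F(y_j)$ therefore reaches $[1-\Lambda,\infty)$ after finitely many steps. Up to and including that step, $y_j<1$, and induction using (2) gives

$$d_{j+1}/d_j=(1-y_j)/\Lambda .$$

So $m$ is the first index with $y_m\ge1-\Lambda$, and $d_{m+1}>0$.

This also proves Remark 5.1. As $\alpha\downarrow\alpha_*$, the increments (7) are comparable to $(y-\frac{1-\alpha}2)^2+\alpha-\alpha_*$. The orbit spends $\asymp(\alpha-\alpha_*)^{-1/2}$ steps near $\frac{1-\alpha}2$ and boundedly many elsewhere. Near that point, $d_{j+1}/d_j$ is close to $2/(1+\alpha)>1$.

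Write $\hat\eta=\eta^\chi$, multiplied by $\log(2/\eta)$ if $d_{m+1}=d_m$, with $\hat\eta=0$ when $\eta=0$.

**Proposition 9.** *Let $w$ solve (6). Let $w'$ solve (6) for the same path $G$, with $J_s(M'(s))$ replaced by a measurable $J'(s)$ satisfying $|J'(s)-J_s(M'(s))|\le\eta\le1$. Then $\sup_s|M(s)-M'(s)|\lesssim\hat\eta$.*

*Proof.* **Step 1: A scalar inequality.** Let $D(s)=|J_s(M(s))-J'(s)|$, so that $D\lesssim1$. Define

$$\psi(a)=\min(a,1/a)^{1/2},\qquad \mathcal A_KD(s)=\int_0^s\psi(s'K)D(s')\frac{ds'}{s'} .$$

Relative to $ds'/s'$, the kernel in (6) is $\omega\tau_n(s)^{1-\omega}\tau_n(s')^\omega\sigma_n(s')$. Since $\omega\ge\frac12$, this is at most $\omega\tau_n(s')^{1/2}\sigma_n(s')\le\omega\psi(s'\kappa_n)$. Hence

$$|P_K(w-w')(s)|\lesssim\mathcal A_KD(s).\tag{8}$$

Pass from $M$ to $M'$ one block at a time and apply Lemma 7(c). This gives $D\le\eta+\mathcal TD$, where, for a constant $c$,

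$$\mathcal TD(s)=c\sum_KK^{-\alpha p/2}\min\Big\{(\mathcal A_KD(s))^\alpha,\ (1+sK)^{(1-\alpha)/2}\mathcal A_KD(s)\Big\}.$$

The operator $\mathcal T$ is monotone and subadditive on nonnegative functions.

**Step 2: One application of $\mathcal T$.** Let $\varphi_y(s)=s^{y/2}$ for $s\le1$ and $\varphi_y(s)=s^{(1-\alpha)/2}$ for $s\ge1$. Put $\beta=\frac12\min(\alpha p,1)$. For $0<A\le1$ and $0\le y<1$, we claim

$$\mathcal T(A\varphi_y)\lesssim\begin{cases}A^{\Lambda/(1-y)}\varphi_{F(y)},&y<1-\Lambda,\\ A\log(2/A)\,\varphi_{y+\beta},&y=1-\Lambda,\\ A\,\varphi_{y+\beta},&y>1-\Lambda,\end{cases}\tag{9}$$

with constants depending on $y$.

Direct integration gives $\mathcal A_K\varphi_y(s)\lesssim K^{-y/2}$ for all $s$. When $sK\le1$, it also gives $\mathcal A_K\varphi_y(s)\lesssim s^{y/2}(sK)^{1/2}$.

Let $s\le1$. Up to a constant, the blocks $K\ge1/s$ contribute at most

$$\sum_{K\ge1/s}\min\Big\{A^\alpha K^{-\alpha(p+y)/2},\ As^{(1-\alpha)/2}K^{(1-\Lambda-y)/2}\Big\}.\tag{10}$$

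The two entries agree at $K_c=(A^2s)^{-1/(1-y)}$.

- If $y<1-\Lambda$, the terms decay geometrically on both sides of $K_c$. The sum is $\lesssim A^{\Lambda/(1-y)}s^{F(y)/2}$.
- If $y>1-\Lambda$, the second entries sum to $O(As^{(y+\alpha p)/2})$.
- If $y=1-\Lambda$, the last bound holds with an extra factor $\log(2/(As))$, which counts the blocks below $K_c$. Since $\beta<\alpha p$, the logarithm of $s$ is absorbed in (9).

The blocks $K<1/s$ contribute

$$\lesssim As^{y/2}\sum_{K<1/s}K^{-\alpha p/2}(sK)^{1/2}\lesssim As^{(y+\beta)/2}.$$

If $y<1-\Lambda$, then $\alpha p<1$ and this improves to $As^{(y+\alpha p)/2}$. That suffices, because $y+\alpha p-F(y)=y(1-\Lambda-y)/(1-y)\ge0$.

For $s\ge1$, the whole sum is $\lesssim s^{(1-\alpha)/2}$ times (10) evaluated at $s=1$. This proves (9).

**Step 3: Iteration.** Since $1\le\varphi_0$, (9) gives $\mathcal T^j\eta\lesssim\eta^{1/d_j}\varphi_{y_j}$ for $j\le m$. Each further application can raise the subscript by any amount in $(0,\beta]$, so we may avoid the value $1$. There are therefore $l$ and $y>1$ such that

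$$B:=\sum_{j<l}\mathcal T^j\eta\lesssim\hat\eta\,\varphi_0,\qquad \mathcal T^l\eta\lesssim\hat\eta\,\varphi_y,\qquad \mathcal T^lD\lesssim\varphi_y .$$

The last bound uses $D\lesssim1$. Put $Y=(D-B)_+$. From $D\le\eta+\mathcal TD$ and subadditivity,

$$Y\le\mathcal T^lD,\qquad Y\le\mathcal T^l\eta+\mathcal TY.\tag{11}$$

**Step 4: A linear estimate for the remainder.** Since $y>1$, the first inequality in (11) shows that $V(s)=\int_0^sY(s')\,s'^{-3/2}ds'$ is finite. The function $s^{1/2}\psi(sK)$ is nondecreasing, so

$$\mathcal A_KY(s)\le s^{1/2}\psi(sK)V(s)\le V(s).$$

Use the second entry of the minimum in $\mathcal T$. The second inequality in (11) then gives

$$V'(s)\lesssim\hat\eta\,s^{-3/2}\varphi_y(s)+\Gamma(s)V(s),\qquad \Gamma(s)=\frac1s\sum_KK^{-\alpha p/2}(1+sK)^{(1-\alpha)/2}\psi(sK).$$

Both $s^{-3/2}\varphi_y$ and $\Gamma$ are integrable on $(0,\infty)$. Grönwall's inequality yields $V(\infty)\lesssim\hat\eta$. Hence $\mathcal A_KD\le\mathcal A_KB+\mathcal A_KY\lesssim\hat\eta$. By (8), $|M-M'|\lesssim\hat\eta\sum_KK^{-p/2}\lesssim\hat\eta$. ∎

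Proposition 9, Lemma 7(a) and Lemma 8 give the upper bound in Theorem 5.

Taking $\eta=0$ shows that (6) has at most one solution for each path $G$. By compactness, the adapted approximations $w^k$ of Appendix B then converge for almost every seed. Every sampler equals their limit, which proves Theorem 4(i). ∎

## D. A Cascade of Modes

Choose modes $n_0<n_1<\cdots$, either infinitely many or ending at $n_m$. From now on, a subscript $j$ on $\kappa,q,\tau,\sigma,w,G,Z$ or $J$ refers to mode $n_j$.

Choose $0<\delta_j\le\frac12$ and $1\le L_0\le L_1\le\cdots$ with $\sum_j\delta_jL_j\le1$ such that, for $j\ge1$,

$$\delta_j=L_j^3(\kappa_{j-1}/\kappa_j)^{1/2},\qquad \delta_{j-1}L_{j-1}L_j\log(1/\delta_j)\le1.\tag{12}$$

With $u_j=\langle x,e_{n_j}\rangle/\sqrt{q_j}$, define

$$-\Phi(x)=\sum_j\delta_jL_j\sin(u_j/L_j)\,S_{j+1}(u_{j+1}),\qquad S_j(u)=\tanh\Big(L_j\cos\frac{\pi u}{2\delta_j}\Big).\tag{13}$$

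In a finite cascade, $S_{m+1}$ is instead a constant $c_{m+1}\in\{\pm1\}$.

We have $|\Phi|\le1$. Interpolating between supremum and Lipschitz bounds shows that term $j$ has $\alpha$-norm $O(H_j)$, where

$$H_j=\delta_jL_j\Big(\frac{L_{j+1}}{\delta_{j+1}\sqrt{q_{j+1}}}\Big)^\alpha.\tag{14}$$

For the last term of a finite cascade, the bound is instead $O(\delta_mL_mq_m^{-\alpha/2})$.

Given a sampler for $\Phi$, put

$$U_j=w_j(\infty),\qquad c_j=\operatorname{sign}\cos\frac{\pi U_j}{2\delta_j},\qquad \xi_j=-\operatorname{sign}\sin\frac{\pi Z_j}{2\delta_j},\qquad s_j=\frac1{\kappa_jL_j^2}.$$

The $\xi_j$ are independent fair signs determined by the seed. For $j\ge1$, define $\hat c_j$ like $c_j$, with $w_j(s_{j-1})$ in place of $U_j$.

**Lemma 10.** *With constants depending only on $\omega$,*

$$\mathbb E|U_j-Z_j-\delta_jc_{j+1}|\lesssim\frac{\delta_j}{L_j},\qquad \mathbb P(c_j\ne\xi_jc_{j+1})\lesssim L_j^{-1/2},\qquad \mathbb P(\hat c_j\ne c_j)\lesssim L_j^{-1}.$$

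*Proof.* Put $u=w(s)+\sigma(s)g$, with $g$ independent of the sampler. Let $\mathbb E^*$ average over $g$ with the normalised weight $e^{-\Phi}$, which is at most $e^2$. Gaussian integration by parts and (6) give

$$\frac{J_{s,j}}{\sigma_j}=\mathbb E^*[-\partial_{u_j}\Phi],\qquad U_j-Z_j=\int_0^\infty\mathbb E^*[-\partial_{u_j}\Phi]\,d(\tau_j^\omega).$$

The measure $d(\tau_j^\omega)$ has mass one. Only terms $j-1$ and $j$ of (13) contribute.

We also use a fact about phases. The densities of $U_j$ and $Z_j$ are at most $e^2$ times the standard normal density. Consequently $U_j/\delta_j$ and $Z_j/\delta_j$, reduced modulo $4$, have uniformly bounded densities.

**Step 1: Term $j-1$ is negligible.** Condition on the other coordinates of $u$. Under $\mathbb E^*$, the density of $u_j$ is proportional to $\rho\,e^{T}$. Here $T$ is term $j-1$, and $\rho$ is the $N(w_j,\sigma_j^2)$ density times the exponential of term $j$.

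Term $j$ and its first two derivatives in $u_j$ are bounded by one. Hence $\|\rho'\|_{L^1}\lesssim\sigma_j^{-1}$ and $\|\rho''\|_{L^1}\lesssim\sigma_j^{-2}$. Also $\int\rho\,e^T\asymp1$.

The function $e^T$ has period $4\delta_j$. After subtracting its mean, it is $O(\delta_{j-1}L_{j-1})$ and has a periodic primitive of size $O(\delta_{j-1}L_{j-1}\delta_j)$. Integrating $\int\rho\,(e^T)'$ by parts once or twice gives

$$|\mathbb E^*T'|\lesssim\delta_{j-1}L_{j-1}\min\{\sigma_j^{-1},\ \delta_j\sigma_j^{-2}\}.\tag{15}$$

Its integral against $d(\tau_j^\omega)$ is $\lesssim\delta_{j-1}L_{j-1}\delta_j\log(1/\delta_j)$. By (12), this is at most $\delta_j/L_j$.

**Step 2: Mode $j+1$ has settled by time $s_j$.** For every mode,

$$\mathbb E|G_n(s)-Z_n|^2=1+\tau_n-2\tau_n^\omega\lesssim\sigma_n^2 .$$

Since $|J|\le e^2$, the last term in (6) changes by $O(\sigma_n(s))$ after time $s$. For $s\ge s_j$, (12) therefore gives

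$$\mathbb E|w_{j+1}(s)-U_{j+1}|+\mathbb E|u_{j+1}-U_{j+1}|\lesssim\sigma_{j+1}(s)\le(s_j\kappa_{j+1})^{-1/2}\le\frac{\delta_{j+1}}{L_{j+1}^2}.\tag{16}$$

Markov's inequality and the phase bound give the assertion about $\hat c_{j+1}$.

**Step 3: Term $j$ shifts mode $j$.** Its derivative is $\delta_j\cos(u_j/L_j)S_{j+1}(u_{j+1})$. We have three bounds:

- $\mathbb E|1-\cos(u_j/L_j)|\lesssim L_j^{-2}$;
- $S_{j+1}$ has Lipschitz constant $O(L_{j+1}/\delta_{j+1})$;
- $\mathbb E|S_{j+1}(U_{j+1})-c_{j+1}|\lesssim1/L_{j+1}$, by the phase bound.

Together with (16), they give, for $s\ge s_j$,

$$\mathbb E\Big|\mathbb E^*\big[\cos(u_j/L_j)S_{j+1}(u_{j+1})\big]-c_{j+1}\Big|\lesssim1/L_j .$$

At the last level of a finite cascade, only the first bound is needed. For $s<s_j$ the left side is at most $2$, and these times have mass $\tau_j(s_j)^\omega\le1/L_j$. With Step 1, this proves the first assertion.

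**Step 4: The signs.** Outside an event of probability $O(L_j^{-1/2})$, the number $U_j/\delta_j$ lies within $L_j^{-1/2}$ of $Z_j/\delta_j+c_{j+1}$, while $Z_j/\delta_j$ is farther than that from $2\mathbb Z$. For $c=\pm1$ we have $\cos\frac{\pi(y+c)}2=-c\sin\frac{\pi y}2$. Hence $c_j=\xi_jc_{j+1}$ outside this event. ∎

## E. Proofs of the Lower Bounds

### E.1 Proof of Theorem 4(ii)

Since $\|\Phi\|_\alpha\le3\|\Phi\|_{\alpha_*}$ for $\alpha\le\alpha_*$, it suffices to take $\alpha=\alpha_*$.

**Step 1: Parameters.** Now $\Lambda=(1+\alpha)^2/4$. Hence $\varrho=2/(1+\alpha)>1$ solves $\Lambda\varrho^2-(1+\alpha)\varrho+1=0$. Put

$$k_j=\varrho^j-\frac{5j}{\alpha p},\qquad L_j=e^j .$$

By Hypothesis 2, for large $j$ there are increasing modes with $\sqrt{\kappa_j}\asymp e^{k_j}$. Define $\delta_j$ by (12), so that $\log\delta_j=-(\varrho-1)\varrho^{j-1}+O(j)$. By (14),

$$\log H_j=\Lambda k_{j+1}-(1+\alpha)k_j+k_{j-1}+(4-2\alpha)j+O(1)\le-j+O(1).$$

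Discard sufficiently many initial levels and relabel. All conditions of Appendix D then hold, and $\|\Phi\|_\alpha$ is as small as desired. None of these choices depends on $\omega$.

By Lemma 10 and Borel–Cantelli, $c_j=\xi_jc_{j+1}$ and $\hat c_j=c_j$ for all large $j$, almost surely. Therefore

$$\zeta=\lim_{i\to\infty}\xi_0\cdots\xi_{i-1}c_i=\lim_{i\to\infty}\xi_0\cdots\xi_{i-1}\hat c_i\tag{17}$$

exists. It is a sign determined by $X_1$ and the seed. It remains to show that $\mathbb E[\zeta\mid\text{seed}]=0$.

**Step 2: Bridges.** Fix $j$ and write $\zeta=\xi_0\cdots\xi_j\zeta_j$. Since $s_i\to0$, (17) shows that, for every $t>0$, the sign $\zeta_j$ is determined by the past at time $t$ and the coordinates of $W$ above $n_j$. It is thus independent of the increments after $t$ of the first $n_j$ coordinates. Letting $t\downarrow0$, it is independent of those coordinates.

For a bounded function $\Theta$ of the first $n_j-1$ coordinates of $W$,

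$$\mathbb E[\zeta\Theta]=\mathbb E[\zeta_j]\,\mathbb E[\xi_j]\,\mathbb E[\xi_0\cdots\xi_{j-1}\Theta]=0 .$$

As $j$ is arbitrary, $\mathbb E[\zeta\mid W]=0$.

Suppose now that $\varepsilon\ge b/2$ and that a strong solution exists on some $[0,\bar t]$. By Step 3 of Appendix B, the sampler on that interval would be a function of $W$. By (17), $\zeta$ would be one too, which is a contradiction.

**Step 3: The flow.** The seed generates the same $\sigma$-field as $Z=(Z_n)$. Let $v^i=\tau^{-1/2}w$, evaluated at time $s_{i-1}$. By (6), each fixed coordinate of $v^i$ tends to the corresponding coordinate of $Z$. By (4), the law of $v^i$ tends to that of $Z$ in total variation.

For $j<i$ and $s\le s_{i-1}$, we have $\sigma_j^2\ge\frac12$ and $\tau_j^{1/2}\le1/L_{i-1}$. Inequality (15) and the bound $\delta_j$ on the derivative of term $j$ give $|J_{s,j}/\sigma_j|\lesssim\delta_j$. Then (6) gives

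$$|v_j^i-Z_j|\lesssim\delta_j/L_{i-1}.$$

Define $\hat\xi_j$ like $\xi_j$, with $v^i_j$ in place of $Z_j$. By the phase bound, $\hat\xi_j=\xi_j$ for all $j<i$, except with probability $O(i/L_{i-1})\to0$. Hence, for a bounded continuous function $\Theta$ of finitely many coordinates,

$$\mathbb E[\zeta\,\Theta(Z)]=\lim_{i\to\infty}\mathbb E\big[\hat\xi_0\cdots\hat\xi_{i-1}\,\hat c_i\,\Theta(v^i)\big].$$

The integrand on the right is a bounded function of $v^i$. For large $i$ it is odd in coordinate $n_{i-1}$, so it has mean zero under the law of $Z$. Convergence in total variation shows that the limit is zero. ∎

### E.2 Proof of the lower bounds in Theorem 5

If $\alpha\le\alpha_*$, take two copies of a sampler from Theorem 4(ii), conditionally independent given the seed. Their endpoints differ with positive probability, so $\mathcal E(0)>0$.

Now let $\alpha>\alpha_*$. Put $k_0=0$ and $k_j=d_1+\dots+d_j$. Induction using (2) gives

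$$d_j-\alpha pk_j=\Lambda d_{j+1},\qquad\text{equivalently}\qquad d_j+\alpha k_j=\Lambda k_{j+1}.\tag{18}$$

We build a finite cascade with levels $0,\dots,m$. Fix a large constant $L_j\equiv L$ and a small constant $a>0$. Take $n_0=1$ and $\delta_0=\delta$, where $\delta\downarrow0$. For $j<m$, let $n_{j+1}$ be the largest mode for which $H_j\le a$, with $\delta_{j+1}$ given by (12). We claim that

$$\delta_j\asymp\delta^{d_j},\qquad \sqrt{\kappa_j}\asymp\delta^{-k_j},$$

with constants depending also on $L$ and $a$.

The claim holds at $j=0$. Suppose it holds at $j<m$. As a function of the candidate mode $n_{j+1}$,

$$H_j\asymp\delta_j\kappa_j^{-\alpha/2}\kappa_{j+1}^{\Lambda/2}.$$

This tends to infinity with bounded consecutive ratios. At the candidate $n_j$, it is $\asymp\delta^{\Lambda d_{j+1}}\to0$ by (18). So $n_{j+1}>n_j$ exists and $H_j\asymp1$. The claim at $j+1$ follows from (18) and (12).

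For small $\delta$, the conditions of Appendix D hold. The last term of (13) has $\alpha$-norm

$$\lesssim\delta^{d_m-\alpha pk_m}=\delta^{\Lambda d_{m+1}}\to0,$$

because $d_{m+1}>0$. Let $\Phi^\pm$ be the potentials with $c_{m+1}=\pm1$. If $a$ is small enough, then

$$\|\Phi^\pm\|_\alpha\le1,\qquad \sup|\Phi^+-\Phi^-|\le2L\delta_m\asymp\delta^{d_m}.$$

Run both samplers from the same seed, so that they share $Z_j$ and $\xi_j$. For large $L$, Lemma 10 gives $c_1^\pm=\pm\xi_1\cdots\xi_m$ simultaneously with probability at least $3/4$. Its first assertion at $j=0$ then gives

$$\mathbb E|U_0^+-U_0^-|\ge\delta\big(\tfrac32-O(1/L)\big)\ge\delta .$$

Since $n_0=1$, it follows that $\mathbb E|X_1^+-X_1^-|\gtrsim\delta$. Taking $\delta$ to be a small multiple of $\eta^{1/d_m}$ proves $\mathcal E(\eta)\gtrsim\eta^\chi$. ∎

### E.3 Proof of Proposition 6

Here $\inf\kappa_n>0$. Appendix A, Steps 1–2 of Appendix B, and Appendix D therefore apply unchanged, and samplers exist.

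Along the wave vectors $(n,0,\dots,0)$, we have $\log\sqrt\kappa=cn^2+O(\log n)$ for some $c>0$, and $\log(1/q)=O(\log n)$. Fix $1<\varrho<1/\alpha$. Choose modes with $\log\sqrt{\kappa_j}=\varrho^j+O(\varrho^{j/2})$, take $L_j=e^j$, and define $\delta_j$ by (12). Then (14) gives

$$\log H_j=-(1-\alpha\varrho)(\varrho-1)\varrho^{j-1}+O(\varrho^{j/2}).$$

Thus $\sum_jH_j<\infty$. After discarding initial levels, the conditions of Appendix D hold and $\|\Phi\|_\alpha$ is arbitrarily small. The construction of $\zeta$ and the proof of its independence from the seed in Appendix E.1 apply unchanged. ∎
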